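# Sharp growth rates for the number of projections in monitoring dependent functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aue, Hörmann, Horváth, and Hušková (2014) derived the null limit of a sequential detector for changes in a functional regression operator. They kept the numbers $p$ and $q$ of principal components fixed, and left open the case where these grow with the calibration sample size $m$. We show that their Brownian approximation remains valid, with a polynomial error bound, for $p=q=\lfloor m^a\rfloor$ and $a<\min\{1/3,(1-2\gamma)/(2-2\gamma)\}$, where $\gamma$ is the exponent of the threshold function. The result covers open-end and closed-end monitoring of dependent, non-Gaussian curves under moment and regularity conditions, with estimated eigenfunctions and long-run covariance. The exponent is sharp: beyond it, the false alarm probability tends to one even for independent Brownian motions. For $\gamma>1/4$ the breakdown occurs at the first monitoring step. We also obtain a procedure that needs no choice of $p$ and $q$ and detects changes at the minimax rate, up to an iterated logarithm.

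## 1 Introduction

Let $Y_k$, $X_k$, and $\varepsilon_k$ be random curves in $L^2[0,1]$ that follow the functional linear model

$$Y_k=\Psi_kX_k+\varepsilon_k,\qquad k\ge1, \tag{1.1}$$

with bounded operators $\Psi_k$. The pairs $(X_k,\varepsilon_k)$ may be serially dependent, as in a functional autoregression. After a stable calibration sample of size $m$, observations arrive one at a time, and one tests

$$H_0:\ \Psi_k=\Psi\ \text{ for all }k$$

against

$$H_A:\ \Psi_k=\Psi\ \text{ for }k<m+k^*,\qquad \Psi_k=\Psi^*\ne\Psi\ \text{ for }k\ge m+k^*.$$

Aue, Hörmann, Horváth, and Hušková (2014), henceforth AHHH, project the predictors on $p$ and the responses on $q$ empirical principal components. In the framework of Chu, Stinchcombe, and White (1996), they compare the least squares estimates from the calibration and monitoring samples. Their main result, Theorem 3.1, expresses the limiting false alarm probability through $r=pq$ Brownian motions when $p$ and $q$ are fixed. Such a procedure can miss changes outside the retained components, and AHHH name the extension to growing $p$ and $q$ as an open problem.

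We solve this problem for their detector. For illustration, take the threshold function $g(t)=t^\gamma$ with $\gamma<1/2$, power-law eigenvalues, and $p=q=\lfloor m^a\rfloor$. The critical exponent is

$$a^*=\min\Big\{\frac13,\ \frac{1-2\gamma}{2-2\gamma}\Big\}. \tag{1.2}$$

Below $a^*$ the Brownian approximation holds with a polynomial rate. Above it, a false alarm becomes certain in the limit, already for independent Gaussian data.

The two terms in (1.2) have different sources. Inverting an estimated $r\times r$ covariance matrix inflates the detector by a term of order $r^2/m$, against fluctuations of order $\sqrt r$. This gives $1/3$. The second term is specific to monitoring. The first monitoring estimate uses exactly $p$ observations, so it sits at the interpolation threshold, where least squares is known to be unstable (see Hastie et al. (2022)). The resulting exponent coincides with the delay exponent of Aue and Horváth (2004). For $\gamma=0.45$, one of the values tabulated by AHHH, it is only $1/11$.

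The closest earlier results in growing dimension concern a fixed sample. Fremdt et al. (2014) treat the mean of $n$ independent curves with fewer than $n^{1/40}$ projections. Hilgert, Mas, and Verzelen (2013) test a scalar-response functional regression with independent data and up to about $n^{1/4}$ components. Gupta and Seo (2023, 2025) and Li (2026) test for breaks with a growing number of observed regressors. Retrospective tests in model (1.1) are given by Horváth and Reeder (2012) for fixed projections and by Kutta, Dierickx, and Dette (2022) for relevant changes.

Recent monitoring schemes address distributional changes (Boniece, Horváth, and Trapani (2026)), residual distributions (Bastian, Kutta, and Langer (2026)), and control charts for independent functional regressions (Forcina, Lepore, and Paynabar (2026)). They do not cover the problem above. Nor can (1.2) be reached through the high-dimensional coupling of Mies and Steland (2023), whose error bound for time series vanishes only for $r$ below $m^{1/4}$. Here $r$ may be almost $m^{2/3}$.

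Section 2 introduces the estimators and assumptions, and Section 3 states the results. Section 4 gives examples and limitations. Auxiliary results and proofs follow in Sections 5 and 6.

We close with notation. The symbol $|\cdot|$ denotes a Hilbert space norm, which for matrices and operators is the Hilbert–Schmidt norm, and $\|\cdot\|$ is the operator norm. We put $\nu_s(Z)=(E|Z|^s)^{1/s}$. A prime denotes the adjoint, and $u\otimes v$ is the map $w\mapsto\langle v,w\rangle u$. The $q\times p$ matrices are identified with $\mathbb R^r$. The constant $c$ may change from line to line.

## 2 Estimation with a growing number of projections

We begin with the moment and dependence condition used by AHHH.

**Assumption 2.1.** *$(X_k,\varepsilon_k)$ is a fixed measurable function of $(\omega_k,\omega_{k-1},\dots)$, where the $\omega_k$ are iid in a Polish space. The curves $X_0$ and $\varepsilon_0$ are centered and uncorrelated. For some $\mu>2$ and $\kappa>2$, $\nu_{2\mu}(X_0)+\nu_{2\mu}(\varepsilon_0)<\infty$ and*

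$$\nu_{2\mu}(X_k-X_k^{(n)})+\nu_{2\mu}(\varepsilon_k-\varepsilon_k^{(n)})\le c_0n^{-\kappa}.$$

*The superscript means that the $\omega_j$, $j\le k-n$, are replaced by independent copies, drawn afresh for each $k$.*

Let $C$ and $D$ be the covariance operators of $X_1$ and $Y_1$, with ordered eigenvalues $\lambda_i$, $\tau_j$ and orthonormal eigenbases $v_i$, $w_j$. Let $\hat C$ and $\hat D$ be their uncentered empirical versions from the calibration sample. Denote by $\hat\xi_k\in\mathbb R^p$ and $\hat\zeta_k\in\mathbb R^q$ the scores of $X_k$ and $Y_k$ on the leading eigenfunctions of $\hat C$ and $\hat D$. The least squares quantities are

$$\hat G=\frac1m\sum_{k=1}^m\hat\xi_k\hat\xi_k',\qquad \hat B=\frac1m\sum_{k=1}^m\hat\zeta_k\hat\xi_k'\,\hat G^{-1}.$$

Their counterparts from observations $m+1,\dots,m+\ell$ are $G_\ell$ and $\tilde B_\ell$. The latter requires $\ell\ge p$.

Both $p$ and $q$ may depend on $m$. We measure their size by

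$$d=\sum_{i\le p}\frac{\lambda_i}{\lambda_i-\lambda_{p+1}}+\sum_{i>p}\frac{\lambda_i}{\lambda_p-\lambda_i}+\sum_{j\le q}\frac{\tau_j}{\tau_j-\tau_{q+1}}+\sum_{j>q}\frac{\tau_j}{\tau_q-\tau_j},$$

a version of the relative rank of Jirak and Wahl (2023). Always $d\ge p+q\ge\sqrt r$. If $i^s\lambda_i$ and $j^s\tau_j$ are nonincreasing for some $s>1$, then $d=O((p+q)\log(p+q))$.

Let $z_k$ be the sequence with entries $\langle X_k,v_i\rangle/\max(\lambda_i,\lambda_p)^{1/2}$. Let $u_k$ consist of $z_k$ together with the entries $\langle Y_k,w_j\rangle/\max(\tau_j,\tau_q)^{1/2}$. Under $H_0$ the covariance of $u_k$ is at most $2I$ and has trace at most $d$. The first $p$ predictor entries form $x_k$, and the first $q$ response entries form $y_k$. Under $H_0$, put

$$B=E[y_1x_1'],\quad \eta_k=y_k-Bx_k,\quad \Gamma_k=\eta_kx_k',\quad \Sigma=\sum_{h\in\mathbb Z}E[\Gamma_0\otimes\Gamma_h].$$

The next two assumptions make moments and variances comparable across directions.

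**Assumption 2.2.** *Let $x$ and $u$ be finite vectors of continuous linear functionals of $X_0$ and of $(X_0,\varepsilon_0)$, respectively, with covariance matrices at most $I$. Then, for all vectors $v$ and matrices $H$,*

$$\nu_\mu(v'u)\le c_0|v|,\qquad \nu_\mu(u'Hx-E[u'Hx])\le c_0|H|.$$

**Assumption 2.3.** *The eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$, and $\min(\lambda_p,\tau_q)\ge m^{-a_0}$ for a constant $a_0>0$.*

The last assumption is used only for the first few monitoring steps. Some condition of this kind is needed for $\tilde B_p$ to exist almost surely.

**Assumption 2.4.** *Almost surely, the conditional law of $X_0$ given $(X_k:k\ne0)$ assigns probability at most $c_0t^n$ to $\{|x|\le t\}$. This holds simultaneously for all $t>0$ and all vectors $x$ of $n\in\{1,2\}$ continuous linear functionals of $X_0$ with $E[xx']=I$.*

## 3 Functional monitoring

With $\hat\Gamma_k=(\hat\zeta_k-\hat B\hat\xi_k)\hat\xi_k'$, the lag-window estimator and the detector of AHHH are

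$$\hat\Sigma=\frac1m\sum_{k,l=1}^m\pi_{|k-l|}\hat\Gamma_k\otimes\hat\Gamma_l,\qquad \hat V_\ell=\big\langle(\tilde B_\ell-\hat B)\hat G,\ \hat\Sigma^{-1}[(\tilde B_\ell-\hat B)\hat G]\big\rangle.$$

We set $\hat V_\ell=0$ if an inverse does not exist. AHHH assume that $\hat\Sigma$ is consistent. We specify the window and prove what is needed.

**Assumption 3.1.** *With $M=\lceil m^\delta\rceil$, the weights satisfy $|\pi_h|\le1$, $\pi_h=1$ for $h\le M$, and $\pi_h=0$ for $h>2M$. For iid observations, $\pi_h=1\{h=0\}$ is also allowed.*

**Assumption 3.2.** *$g(t)=t^\gamma g_0(t)$, where $\gamma<1/2$ and $g_0$ is positive and Lipschitz on $[0,1]$.*

Fix $T\in(0,\infty]$, where $T=\infty$ means open-end monitoring. Put $t_\ell=\ell/(m+\ell)$ and $t_*=T/(1+T)$, with $t_*=1$ for $T=\infty$. For a standard Brownian motion $W$ in $\mathbb R^r$, define

$$\hat S_m=\sup_{\ell_0\le\ell\le mT}\frac{mt_\ell^2\hat V_\ell}{g^2(t_\ell)},\qquad S_r=\sup_{0<t\le t_*}\frac{|W(t)|^2}{g^2(t)}.$$

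An alarm is raised as soon as the ratio defining $\hat S_m$ exceeds $c_r(\alpha)$, the $(1-\alpha)$-quantile of $S_r$. With $\ell_0=p$ this is the stopping rule of AHHH.

Given $\vartheta>0$, the *standing conditions* are the following. Assumptions 2.1–2.3, 3.1, and 3.2 hold, $\delta>0$ is sufficiently small in terms of $(\vartheta,\gamma)$, and $\mu,\kappa$ exceed a finite bound depending on $(\vartheta,\gamma,\delta,a_0)$.

**Theorem 3.1.** *Let $H_0$ and the standing conditions hold, and let $d\le m^{1/3-\vartheta}$. Suppose that either*

*(a) $\ell_0=p$, Assumption 2.4 holds, and $(1+p/q)\,p^{2-2\gamma}\le m^{1-2\gamma-\vartheta}$; or*

*(b) $pm^\vartheta\le\ell_0\le\sqrt m$.*

*Then there is $\beta_0=\beta_0(\vartheta,\gamma)>0$ such that, uniformly in such $p$ and $q$,*

$$\sup_{s\in\mathbb R}\big|P(\hat S_m>s)-P(S_r>s)\big|=O(m^{-\beta_0}). \tag{3.1}$$

In particular, the false alarm probability is $\alpha+O(m^{-\beta_0})$. Neither growth exponent can be improved. By the *Brownian model* we mean that $\Psi=0$, all $X_k$ and $\varepsilon_k$ are independent standard Brownian motions, and $\pi_h=1\{h=0\}$.

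**Theorem 3.2.** *Let $H_0$ hold, let $g(t)=t^\gamma$, and fix $\alpha\in(0,1)$.*

*(i) Let the standing conditions and Assumption 2.4 hold, and let $\ell_0=p$. Suppose the errors are iid Gaussian, independent of the predictor sequence, with covariance operator at least $D/c_0$. If $d\le m^{1/2-\vartheta}$ and $p^{2-2\gamma}\ge m^{1-2\gamma+\vartheta}$, then the probability of an alarm at $\ell=p$ tends to one.*

*(ii) In the Brownian model, let $p=q=\lfloor m^a\rfloor$ with $1/3<a<1/2$, and $p\le\ell_0\le\sqrt m$. Then the probability of an alarm tends to one.*

Theorems 3.1 and 3.2 give (1.2). For $a>1/2$ the matrix $\hat\Sigma$ is singular. Part (i) allows dependent, non-Gaussian predictors, and Theorem 3.1(b) shows that a short waiting period removes this first-step failure.

Under the moment and dependence exponents of AHHH, polynomial growth is still possible.

**Theorem 3.3.** *Let $H_0$ and Assumptions 2.1, 3.1, and 3.2 hold with any $\mu,\kappa>2$. Suppose that $M\le\ell_0\le\sqrt m$, or that $\ell_0=p$ and Assumption 2.4 holds. For every sufficiently small $\delta$ there is $\delta'>0$ such that the left side of (3.1) tends to zero whenever*

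$$K:=d+\lambda_p^{-1}+\tau_q^{-1}+\|\Sigma^{-1}\|\le m^{\delta'}.$$

The rate in (3.1) lets us monitor many resolutions at once, following the multiple testing idea of Spokoiny (1996) and Hilgert, Mas, and Verzelen (2013). Let $\mathcal P_m$ be a family of pairs $(p,q)=(2^i,2^j)$, $i,j\ge0$, that satisfy $d\le m^{1/3-\vartheta}$ and Assumption 2.3 with common constants. The *combined procedure* runs all these detectors from $\ell_0=\lfloor\sqrt m\rfloor$, at levels $\alpha_{ij}=\alpha/\{(i+1)(i+2)(j+1)(j+2)\}$, and stops at the first alarm.

Under $H_A$, let $\Delta=\Psi^*-\Psi$, which may depend on $m$. Put

$$\theta_{ji}=\langle\Delta v_i,w_j\rangle\{\lambda_i/\max(\tau_j,\tau_q)\}^{1/2},\qquad \Theta=(\theta_{ji})_{j\le q,\,i\le p}.$$

**Theorem 3.4.** *Let the standing conditions hold with $g(t)=t^\gamma$.*

*(i) The combined procedure has false alarm probability at most $\alpha+o(1)$. Its power tends to one if $k^*\le m\min(T,1)/2$, $\|\Delta\|=O(1)$, and, along some sequence of pairs in $\mathcal P_m$,*

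$$\sum_{i,j\ge1}\theta_{ji}^2=O(|\Theta|^2),\qquad \frac{m|\Theta|^2}{\sqrt{r\log\log(r+2)}}\to\infty.$$

*(ii) In the Brownian model, let $T<\infty$, $k^*=1$, $p,q\le m^{1/3}$, and $\sigma_m^2=o(\sqrt r/m)$. For every procedure there are changes supported on the block $\Theta$, with $|\Theta|=\sigma_m$ and $\|\Delta\|=O(1)$, against which the power is at most the false alarm probability plus $o(1)$.*

## 4 Examples and scope

### 4.1 Examples

Let the standardized scores of $X_k$ be independent AR(1) sequences. Suppose their coefficients satisfy $\sup_i|\phi_i|<1$ and their innovations are Gaussian or logistic. Let the errors be iid and independent of the predictors, with covariance operator at least $D/c_0$. Suppose every $\nu_s$-norm of a linear functional of $\varepsilon_0$ is at most a constant $c_s$ times its standard deviation.

Assumption 2.1 then holds for all $\mu$ and $\kappa$. Assumption 2.2 follows from the moment bound for quadratic forms in independent variables (Whittle (1960)), and from conditioning on $X_0$ in the terms involving $\varepsilon_0$.

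The sequence $\Gamma_k$ is the sum of two uncorrelated parts. One is white noise with covariance bounded above and below. The other comes from the omitted scores and has bounded long-run covariance. This gives the condition on $\Sigma$.

Given $(X_k:k\ne0)$, the standardized scores of $X_0$ are independent. Their log-densities have second derivatives uniformly bounded below, so their densities are uniformly bounded. One- and two-dimensional projections of such vectors have uniformly bounded densities (Rudelson and Vershynin (2015)), which gives Assumption 2.4.

The Brownian model is a special case. The assumptions also hold for the autoregression $Y_k=X_{k+1}$ with $q\le p$, where $\Sigma$ is diagonal with entries $1-\phi_j^2$.

### 4.2 Limitations

The sharp range requires stronger moment and dependence conditions than those of AHHH, and we have not computed the required $\mu$ and $\kappa$. Theorem 3.3 keeps their exponents but is not sharp. Our threshold functions are smoother than the continuous ones they admit. We do not treat the boundary $a=a^*$, and we do not know whether the factor $1+p/q$ is needed when $q=o(p)$.

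## 5 Sample moments and principal components in growing dimension

Unless stated otherwise, $H_0$ and the standing conditions hold from now on, and $d\le m^{1/2-\vartheta}$. Put

$$\rho=d/\sqrt m,\qquad \chi=\rho\sqrt d,\qquad L=\lceil m^{4a_0+12}\rceil.$$

We write $Z\prec b$, or $Z=O_\prec(b)$, if there is an exponent $c$, depending at most on $\gamma$, with the following property. For every $N$, $P(|Z|>M^cb)=O(m^{-N})$ once $\mu$ and $\kappa$ are large in terms of $(N,\delta,a_0)$.

This relation follows from bounds $\nu_s(Z)\le c_sM^cb$ for all fixed $s$. It is preserved by sums, products, and maxima over polynomially many indices. We use it finitely many times, so a finite lower bound on $\mu,\kappa$ suffices. Every factor $M^c$ is made smaller than any prescribed power of $m$ by the choice of $\delta$.

Write $x_k=Az_k$, $y_k=A_1u_k$, and $\eta_k=Fu_k$, where the three operators have norm at most 2. Put

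$$\Upsilon_k=u_kz_k'-E[u_0z_0'],\qquad \mathcal AH=FHA',\qquad \Omega=\frac1m\sum_{k,l=1}^m\pi_{|k-l|}\Upsilon_k\otimes\Upsilon_l,$$

so that $\Gamma_k=\mathcal A\Upsilon_k$. By Assumption 2.2, each of $u_k,x_k,\eta_k,\Upsilon_k,\Gamma_k$ has *bounded directional moments*: $\nu_s(\langle Z,v\rangle)\le c_s|v|$. By the Minkowski and Hölder inequalities, their $\nu_s$-norms are of order at most $\sqrt d,\sqrt p,\sqrt q,d,\sqrt r$, respectively.

Replacing $(X_k,\varepsilon_k)$ by $(X_k^{(M)},\varepsilon_k^{(M)})$ preserves the marginal law. For large $\kappa$, it changes $\Sigma$ and each polynomial in $u_1,\dots,u_{m+L}$ used below by $O(m^{-N})$ in $\nu_s$-norm, for any prescribed $N$. We make this replacement when bounding such polynomials.

Attaching to $\omega_k$ the copies used at time $k$ gives an iid sequence $\bar\omega_k$. The *block at $k$* is $(\bar\omega_j:|j-k|\le R)$, and a function of it is *local at $k$*.

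**Lemma 5.1.** *(i) Let $h_{\mathbf i}$ be Hilbert space valued variables, indexed by finitely many $n$-tuples whose entries are more than $2R$ apart. Suppose $h_{\mathbf i}$ depends only on the blocks at $i_1,\dots,i_n$, and has mean zero in each block when the others are fixed. Then, for $s\ge2$ and $R\ge1$,*

$$\nu_s\Big(\sum h_{\mathbf i}\Big)\le c_{s,n}R^{n/2}\Big(\sum\nu_s(h_{\mathbf i})^2\Big)^{1/2}.$$

*(ii) Let $R=O(M)$, and let $Z_k$, $k\le n\le 2L$, be centered Hilbert–Schmidt operators, local at $k$. If $\|\sum E[Z_kZ_k']\|+\|\sum E[Z_k'Z_k]\|\le v^2$ and $\nu_s(Z_k)\le c_sw$, then $\|\sum Z_k\|\prec v+w$.*

*Proof.* (i) We may fix the order of the entries. Let $H_j$ be the sum of the terms with largest entry $j$. Along each residue class modulo $2R+1$, the $H_j$ are martingale differences. The Burkholder and Minkowski inequalities give $\nu_s(\sum H_j)^2\le c_sR\sum\nu_s(H_j)^2$. To bound $H_j$, condition on the block at $j$, use induction on $n$, and apply Minkowski's inequality again.

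(ii) Splitting into residue classes, we may assume independence. Let $V_1,V_2$ be the two variance operators and $\|\cdot\|_{(s)}$ the Schatten norm. The noncommutative Rosenthal inequality (see Junge and Zeng (2013)) states that, for $s\ge2$,

$$E\Big\|\sum Z_k\Big\|_{(s)}^s\le c_s\Big(\operatorname{tr}V_1^{s/2}+\operatorname{tr}V_2^{s/2}+\sum E\|Z_k\|_{(s)}^s\Big).$$

Since $\operatorname{tr}V_i\le cnw^2$, the right side is at most $c_sn(v+w)^s$. Finally, $n^{1/s}\le M$ for large $s$. □

**Lemma 5.2.** *For an interval $J$ of $n\le L$ indices,*

$$\Big\|\sum_J(u_ku_k'-E[u_0u_0'])\Big\|\prec\sqrt{nd}+d. \tag{5.1}$$

*The same holds for $x_k$ and $\eta_k$, with $p$ and $q$ in place of $d$. Moreover,*

$$\Big|\sum_J\Gamma_k\Big|\prec\sqrt{nr},\quad \Big|\sum_J\Upsilon_k\Big|\prec d\sqrt n,\quad \|\Omega-E\Omega\|\prec\rho,\quad \|E\Omega\|\prec1.$$

*Proof.* The Cauchy–Schwarz inequality gives $\|E[|u_0|^2u_0u_0']\|\le cd$. Hence Lemma 5.1(ii) applies with $v^2=cnd$ and $w=d$, and similarly for $x_k$ and $\eta_k$. For each lag $h$, the same argument applies to $\Upsilon_k\otimes\Upsilon_{k+h}$, with $v^2=cmd^2$ and $w=d^2$. Also $\|E[\Upsilon_0\otimes\Upsilon_h]\|\le c$. The two remaining bounds follow from Lemma 5.1(i). □

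The next lemma is a relative perturbation bound in the spirit of Jirak and Wahl (2023). It works with eigenspaces, so no individual eigenfunction has to be estimated.

**Lemma 5.3.** *There are operators $\hat A$ and $\hat A_1$, determined by $X_1,\dots,X_m$ and by $Y_1,\dots,Y_m$ respectively, such that $|\hat A-A|+|\hat A_1-A_1|\prec\rho$. Outside an event of probability $O(m^{-N})$, the vectors $\hat x_k=\hat Az_k$ and $\hat y_k=\hat A_1u_k$ are the images of $\hat\xi_k$ and $\hat\zeta_k$ under invertible matrices not depending on $k$. The matrices*

$$G^*=\hat AE[z_0z_0']\hat A',\qquad G_y^*=\hat A_1E[u_0u_0']\hat A_1'$$

*lie between $I$ and $2I$.*

*Proof.* We treat the predictors; the responses are handled identically. Put

$$\bar\lambda=(\lambda_p+\lambda_{p+1})/2,\qquad Q=\{(C-\bar\lambda)^2\}^{1/4},\qquad \mathcal N=Q^{-1}(\hat C-C)Q^{-1}.$$

Then $E|Q^{-1}X_0|^2\le2d$ and $\|Q^{-2}\|\le2d/\lambda_p$. Assumption 2.2 and Lemma 5.1(i) give $|\mathcal N|\prec\rho$. If $|\mathcal N|>1/2$, set $\hat A=A$.

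Otherwise $C+t(\hat C-C)-\bar\lambda$ is invertible for $0\le t\le1$, so $\hat C$ has exactly $p$ eigenvalues above $\bar\lambda$. Let $\Pi$ and $\hat\Pi$ be the leading eigenprojections of rank $p$, and let $Q_t=Q(C-\bar\lambda-\mathrm it)^{-1}$. The resolvent formula for spectral projections gives

$$\hat\Pi-\Pi=-\frac1{2\pi}\int_{\mathbb R}Q_t\,\mathcal N(I+QQ_t\mathcal N)^{-1}Q_t\,dt.$$

Here $\|QQ_t\|\le1$, and $\int|Q_tH|^2dt=\pi|H|^2$ for every Hilbert–Schmidt $H$. Therefore

$$|\langle H,\hat\Pi-\Pi\rangle|\le\frac1\pi\int|Q_t\mathcal N||Q_tH'|\,dt\le|\mathcal N||H|,$$

that is, $|\hat\Pi-\Pi|\le|\mathcal N|$.

The range of $\hat\Pi$ is thus the graph of $K_0=(I-\Pi)\hat\Pi(\Pi\hat\Pi\Pi)^{-1}$ over the range of $\Pi$, and $|K_0|\le2|\mathcal N|\le1$. The inner products of $X_k$ with its basis $(v_i+K_0v_i)/\sqrt{\lambda_i}$, $i\le p$, are

$$\hat x_{k,i}=x_{k,i}+(\lambda_p/\lambda_i)^{1/2}\sum_{j>p}\langle K_0v_i,v_j\rangle z_{k,j}.$$

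This defines $\hat A$, with $|\hat A-A|\le|K_0|$. The bounds on $G^*$ follow because the entries of $z_k$ are uncorrelated. □

## 6 Proofs

The detector is invariant under invertible linear transformations of either score vector. We therefore compute $\hat G$, $G_\ell$, $\hat B$, $\tilde B_\ell$, and $\hat\Sigma$ from $\hat x_k$ and $\hat y_k$. Put

$$\hat U_\ell=\sqrt m\,t_\ell(\tilde B_\ell-\hat B)\hat G,\qquad \hat{\mathcal V}_\ell=\langle\hat U_\ell,\hat\Sigma^{-1}\hat U_\ell\rangle=mt_\ell^2\hat V_\ell.$$

We first study the limit. For every Gaussian vector $Z$ with nonzero covariance,

$$P\big(|Z|^2\le\epsilon\operatorname{tr}\operatorname{Cov}Z\big)\le\sqrt{e\epsilon}. \tag{6.1}$$

This follows from Markov's inequality and $Ee^{-s|Z|^2/2}\le(1+s\operatorname{tr}\operatorname{Cov}Z)^{-1/2}$. Let $\gamma_+=\max(\gamma,0)$, $\iota=(1-2\gamma_+)/4$, and $g_*=\sup_{t\le t_*}t/g^2(t)$.

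**Lemma 6.1.** *Uniformly in $r$ and $\epsilon,\alpha\in(0,1)$, with $\Lambda=\log(e/\alpha)$,*

$$P(S_r\le\epsilon r)\le c\sqrt\epsilon,\qquad \sup_sP(|S_r-s|\le\epsilon\sqrt r)\le c\epsilon^{\iota/4},$$

$$c_r(\alpha)\le g_*r+c(\sqrt{r\Lambda}+\Lambda). \tag{6.2}$$

*Proof.* The first bound is (6.1) applied to $W(t_*)$.

Write $S_r=f(W)^2$, where $f$ is a seminorm. Let $W_n$ be the linear interpolation of $W$ at the points $j/n$. If $H$ is the Hölder constant of $W$ of order $\gamma_++\iota$, then $EH^2\le cr$ and $|W(t)-W_n(t)|\le2H\min(t,1/n)^{\gamma_++\iota}$. Hence $Ef(W-W_n)^2\le crn^{-2\iota}$. Outside an event of probability $cn^{-\iota/2}$, we therefore have

$$f(W-W_n)^2\le rn^{-\iota}\le f(W)^2/4.$$

Take $\theta=\epsilon n^\iota/\sqrt r$. Outside the same event, $f(W+\theta W_n)\ge(1+\theta/2)f(W)$, so $f(W+\theta W_n)^2\ge S_r+4\epsilon\sqrt r$.

Now $W_n$ is independent of $W-W_n$ and is determined by $rn$ standard normal variables. By Pinsker's inequality, the laws of $W$ and $W+\theta W_n$ are within $\theta\sqrt{rn}$ in total variation. Thus

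$$P(S_r\ge s-\epsilon\sqrt r)\le P(S_r>s+\epsilon\sqrt r)+\epsilon n^{\iota+1/2}+cn^{-\iota/2}.$$

Choosing $n=\lceil\epsilon^{-1/2}\rceil$ proves the second bound.

Doob's inequality gives $E\sup_{t\le2^{-j}}\big||W(t)|^2-rt\big|\le c\sqrt r\,2^{-j}$. Summing over dyadic intervals yields $ES_r\le g_*r+c\sqrt r$. By Gaussian concentration, $f(W)\le Ef(W)+\sqrt{2g_*\Lambda}$ with probability at least $1-e^{-\Lambda}$. This proves (6.2). □

Next we center the estimators at the population regression on the estimated components. Let $B^*=\hat A_1E[u_0z_0']\hat A'(G^*)^{-1}$ and $\eta_k^*=\hat y_k-B^*\hat x_k=F^*u_k$. Lemma 5.3 gives $|F^*-F|\prec\rho$. By construction $F^*E[u_0z_0']\hat A'=0$, so $\Gamma_k^*:=\eta_k^*\hat x_k'=F^*\Upsilon_k\hat A'$. Moreover,

$$\hat B-B^*=\frac1m\sum_{k=1}^m\Gamma_k^*\,\hat G^{-1},\qquad \tilde B_\ell-B^*=\frac1\ell\sum_{k=m+1}^{m+\ell}\Gamma_k^*\,G_\ell^{-1}. \tag{6.3}$$

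By (5.1),

$$\|\hat G-G^*\|\prec\sqrt{d/m},\qquad \|G_\ell-G^*\|\prec\sqrt{d/\ell}\quad(d\le\ell\le L). \tag{6.4}$$

Write the residuals as $\hat y_k-\hat B\hat x_k=\hat Fu_k$. Put $\hat{\mathcal A}H=\hat FH\hat A'$ and $\bar\Sigma=\mathcal A\Omega\mathcal A'$. Let $\hat\Omega$ be defined like $\Omega$, with the $\Upsilon_k$ centered at their sample mean $\bar\Upsilon$.

**Lemma 6.2.** *We have $\hat\Sigma=\hat{\mathcal A}\hat\Omega\hat{\mathcal A}'$ and*

$$|\hat F-F|\prec\rho,\quad \|\hat\Omega-\Omega\|\prec\rho^2,\quad \|E\bar\Sigma-\Sigma\|\prec1/m,\quad \|\hat\Sigma-\Sigma\|\prec\rho.$$

*Proof.* The matrices $\hat\Gamma_k=\hat{\mathcal A}(u_kz_k')$ sum to zero by the normal equations. Hence $\hat\Gamma_k=\hat{\mathcal A}(\Upsilon_k-\bar\Upsilon)$, which gives the identity.

The first bound follows from (6.3) and $|\bar\Upsilon|\prec\rho$. The difference $\hat\Omega-\Omega$ consists of tensor products of $\bar\Upsilon$ with averages of the $\Upsilon_k$ having deterministic weights $O(M)$. These averages are $O_\prec(\rho)$ by Lemma 5.1(i).

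After the $M$-dependent replacement, $E\bar\Sigma=\sum_{|h|<M}(1-|h|/m)E[\Gamma_0\otimes\Gamma_h]$, which gives the third bound. The last follows from the others and Lemma 5.2. □

In Lemmas 6.3–6.6 we assume $d\le m^{1/3-\vartheta}$, so $\chi\le m^{-3\vartheta/2}$. Fix $\beta=\min(\vartheta/2,1/100)$. Define

$$U_\ell=\sum_ka_{k\ell}\Gamma_k,\qquad a_{k\ell}=\begin{cases}-t_\ell/\sqrt m,&1\le k\le m,\\ \sqrt m/(m+\ell),&m<k\le m+\ell,\end{cases}$$

with $a_{k\ell}=0$ otherwise. Direct calculation gives

$$\sum_ka_{k\ell}a_{k\ell'}=\min(t_\ell,t_{\ell'}),\quad |a_{k\ell}|\le\bar a_k:=\frac{\sqrt m}{\max(m,k)},\quad \sum_k|a_{k+1,\ell}-a_{k\ell}|\le\frac4{\sqrt m}. \tag{6.5}$$

**Lemma 6.3.** *Uniformly in $\sqrt m\le\ell\le L$,*

$$|\hat U_\ell-U_\ell|\prec\chi,\qquad \hat{\mathcal V}_\ell-\langle U_\ell,\Sigma^{-1}U_\ell\rangle\prec\sqrt r\,\chi.$$

*Proof.* On an interval of length $n\ge d$, (5.1) gives $|\sum(\Gamma_k^*-\Gamma_k)|\prec\rho\sqrt{nd}=\chi\sqrt n$. Put $n=\min(\ell,m)$, so that $t_\ell\le n/m$. By (6.3) and (6.4),

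$$|\hat U_\ell-U_\ell|\prec\sqrt m\,t_\ell\big(\chi/\sqrt n+\sqrt{rd}/n\big)\le2\chi.$$

Since $|U_\ell|\prec\sqrt r$, we may replace $\hat U_\ell$ by $U_\ell$ in $\hat{\mathcal V}_\ell$. With $V=\Sigma^{-1}U_\ell$ and $\mathcal E=\hat\Sigma-\Sigma$,

$$\langle U_\ell,(\hat\Sigma^{-1}-\Sigma^{-1})U_\ell\rangle=-\langle V,\mathcal EV\rangle+\langle\mathcal EV,\hat\Sigma^{-1}\mathcal EV\rangle.$$

The last term is $O_\prec(r\rho^2)$, and $r\rho^2\le\sqrt r\chi^2$. The operator norm bound is too weak for the first term, which we treat in two steps.

*Step 1: from $\hat\Sigma$ to $\bar\Sigma$.* Write $V=\sum a_i\Xi_i$, with $a_i=a_{i\ell}$ and $\Xi_i=\Sigma^{-1}\Gamma_i$. The $q\times p$ matrices $\Xi_i$ have bounded directional moments, so $\|E[\Xi_i\Xi_i']\|+\|E[\Xi_i'\Xi_i]\|\le cd$. Lemma 5.1(ii) gives $\|V\|\prec\sqrt d$. Consequently

$$|(\hat{\mathcal A}-\mathcal A)'V|=|\hat F'V\hat A-F'VA|\prec\rho\sqrt d=\chi.$$

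Lemma 6.2 now yields $\langle V,(\hat\Sigma-\bar\Sigma)V\rangle\prec\sqrt r\chi+r\rho^2$.

*Step 2: from $\bar\Sigma$ to $E\bar\Sigma$.* Write $\bar\Sigma-E\bar\Sigma=m^{-1}\sum_{k\le m}H_k$, where $H_k$ is the centered symmetric part of $\sum_{l\le m}\pi_{|k-l|}\Gamma_k\otimes\Gamma_l$. It is local at $k$ with $R=3M$. For unit vectors $v,w$, Hölder's inequality gives

$$\nu_s(\langle v,H_kw\rangle)\le c_sM,\qquad \nu_s(H_kv)\le c_sM\sqrt r,\qquad \nu_s(\|H_k\|)\le c_sMr. \tag{6.6}$$

Put $V_k^\circ=\sum_{|i-k|\le2R}a_i\Xi_i$, $V_k=V-V_k^\circ$, and $\psi_k=H_kV_k^\circ$. Then

$$\langle V,H_kV\rangle=\langle V_k,H_kV_k\rangle+2\langle V,\psi_k\rangle-\langle V_k^\circ,\psi_k\rangle.$$

As $\nu_s(V_k^\circ)\le c_sM\sqrt{r/m}$, the third term is $O_\prec(r^2/m)$.

For the second term, let $\bar\psi$ be the average of the $\psi_k$. The middle bound in (6.6) gives $|E\bar\psi|\prec r/\sqrt m$. Lemma 5.1(i) then gives $\langle V,E\bar\psi\rangle\prec r/\sqrt m$, and also $|\bar\psi-E\bar\psi|\prec r^{3/2}/m$. Hence $\langle V,\bar\psi\rangle\prec r/\sqrt m+r^2/m$.

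The first terms average to $m^{-1}\sum a_ia_j\langle\Xi_i,H_k\Xi_j\rangle$, summed over $|i-k|,|j-k|>2R$. Conditioning on $\Xi_i,\Xi_j$ shows that each inner product has $\nu_s$-norm at most $c_sMr$. The terms with $|i-j|>2R$ contribute $O_\prec(r/\sqrt m)$, by Lemma 5.1(i) with $n=3$. For $|i-j|\le2R$, condition on $\Xi_i,\Xi_j$ and apply the lemma to the sum over $k$. Since $\sum_{|i-j|\le2R}|a_ia_j|\le cM$, these terms obey the same bound.

Altogether, $\langle V,(\bar\Sigma-\Sigma)V\rangle\prec r/\sqrt m+r^2/m\le\sqrt r(\chi+\chi^2)$. □

The next proof combines Gaussian interpolation under local dependence (Röllin (2013)) with the smooth maximum used by Chernozhukov, Chetverikov, and Kato (2013). Applying them to squared norms gives the required dependence on $r$.

**Lemma 6.4.** *Let $\mathcal L$ be a nonempty set of integers in $[m^{1-\beta},L]$, and put*

$$S'=\max_{\mathcal L}\frac{\langle U_\ell,\Sigma^{-1}U_\ell\rangle}{g^2(t_\ell)},\qquad S''=\max_{\mathcal L}\frac{|W(t_\ell)|^2}{g^2(t_\ell)}.$$

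*Then $P(S'\le s)\le P(S''\le s+3\sqrt r\,m^{-\beta})+O(m^{-\beta})$ uniformly in $s$. The same holds with $S'$ and $S''$ interchanged.*

*Proof.* Put $e_k=\Sigma^{-1/2}\Gamma_k$, $\mathbf z_k=(a_{k\ell}e_k)_{\ell\in\mathcal L}$, and $\mathbf Z=\sum\mathbf z_k$. Let $\mathbf W=(W(t_\ell))_{\ell\in\mathcal L}$ be independent of the data. By (6.5), every $r\times r$ block of $\operatorname{Cov}\mathbf Z-\operatorname{Cov}\mathbf W$ has operator norm at most $M^c/m$.

Let $\varphi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define

$$\Phi(\mathbf y)=\varphi\Big(m^{-\beta}\log\sum_{\ell\in\mathcal L}\exp\{m^{2\beta}b_\ell/g^2(t_\ell)\}-s\Big),\qquad b_\ell=|y_\ell|^2/\sqrt r.$$

The logarithm exceeds the largest exponent by at most $\log L$. So it suffices to show that $|E\Phi(\mathbf Z)-E\Phi(\mathbf W)|=O(m^{-\beta})$ uniformly in $s$.

On $\mathcal L$ we have $g^{-2}(t_\ell)\le cm^\beta$. Hence, as a function of $(b_\ell)$, $\Phi$ has partial derivatives of order $j\le3$ whose absolute values sum to $O(m^{3j\beta})$. By the chain rule, the nuclear norms of the blocks of $\nabla^2\Phi(\mathbf y)$ sum to at most $cm^{6\beta}(\sqrt r+\max|y_\ell|^2/r)$, and

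$$|\nabla^3\Phi(\mathbf y)[\mathbf h_1,\mathbf h_2,\mathbf h_3]|\le cm^{9\beta}(\alpha_1^3+\alpha_1\alpha_2), \tag{6.7}$$

where $\alpha_1=\max_{i,\ell}|\langle y_\ell,h_{i\ell}\rangle|/\sqrt r$ and $\alpha_2=\max_{i,\ell}|h_{i\ell}|^2/\sqrt r$.

For $\mathbf Z(t)=\sqrt t\,\mathbf Z+\sqrt{1-t}\,\mathbf W$, Gaussian integration by parts gives

$$2\frac{d}{dt}E\Phi(\mathbf Z(t))=t^{-1/2}\sum_kE\,\nabla\Phi(\mathbf Z(t))[\mathbf z_k]-E\langle\nabla^2\Phi(\mathbf Z(t)),\operatorname{Cov}\mathbf W\rangle.$$

Let $\mathbf s_k$ and $\mathbf s_k^+$ be the sums of the $\mathbf z_l$ over $|l-k|\le M$ and $|l-k|\le2M$. Since $\mathbf z_k$ is centered and independent of $\mathbf Z(t)-\sqrt t\,\mathbf s_k$, the $k$th summand, including the factor $t^{-1/2}$, equals

$$\int_0^1E\,\nabla^2\Phi(\mathbf Z(t)-v\sqrt t\,\mathbf s_k)[\mathbf z_k,\mathbf s_k]\,dv.$$

Move the argument to $\mathbf Z(t)-\sqrt t\,\mathbf s_k^+$, which is independent of $(\mathbf z_k,\mathbf s_k)$. Replace this pair by an independent copy, and move the argument back to $\mathbf Z(t)$. The resulting terms sum to $E\langle\nabla^2\Phi(\mathbf Z(t)),\operatorname{Cov}\mathbf Z\rangle$. This differs from the Gaussian term by at most $M^cm^{6\beta}\sqrt r/m$.

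The two moves produce errors of the form (6.7). In them, $\mathbf y-\mathbf Z(t)$ and the $\mathbf h_i$ are combinations, with bounded coefficients, of the $\mathbf z_l$ with $|l-k|\le2M$ and of their copies.

The inner product of $e_l$ with the $\ell$th component of $\mathbf Z(t)$ has $\nu_s$-norm at most $c_sM^c\sqrt r$. Indeed, the part independent of $e_l$ is controlled by the directional moments, and the rest is of order $Mr/\sqrt m\le M\sqrt r$. The copies satisfy the same bound, and the maximum over $\ell$ costs a factor $L^{1/s}\le M$. Hence $\nu_3(\alpha_1)\le M^c\bar a_k$ and $\nu_2(\alpha_2)\le M^c\bar a_k^2\sqrt r$.

Because $\sum\bar a_k^3\le2/\sqrt m$, the errors total at most $M^cm^{9\beta}\sqrt{r/m}\le M^cm^{9\beta-1/6}=O(m^{-\beta})$. □

We turn to the start of monitoring. Let $\mathsf X_\ell$ be the matrix with rows $\hat x_{m+1}',\dots,\hat x_{m+\ell}'$. For independent isotropic rows with bounded marginal densities, Tikhomirov (2020) proved that the inverse of a $p\times p$ matrix has norm $O_P(\sqrt p)$, by comparing the distances from each row to the span of the others. We adapt his idea to dependent rows by comparing every row with the last one.

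**Lemma 6.5.** *Under Assumption 2.4, $|\mathsf X_p^{-1}|^2\le M^cp\,m^{\vartheta/2}$ with probability $1-O(m^{-\vartheta/8})$.*

*Proof.* Write $\mathsf x_j=\hat x_{m+j}$, and let $\varrho_j$ be its distance from the span of the other rows. Recall that $\hat A$ depends only on $X_1,\dots,X_m$ and that $G^*\ge I$. Assumption 2.4 therefore gives $P(\varrho_j\le t)\le c_0t$. In particular, $\mathsf X_p$ is almost surely invertible.

For $j<p$, let $\Pi_j$ project on the plane orthogonal to all rows other than $j$ and $p$. By the same assumption, $P(|\Pi_j\mathsf x_j|\le t)\le c_0t^2$. Computing the area spanned by $\Pi_j\mathsf x_j$ and $\Pi_j\mathsf x_p$ in two ways gives $\varrho_j|\Pi_j\mathsf x_p|=\varrho_p|\Pi_j\mathsf x_j|$. Hence

$$|\mathsf X_p^{-1}|^2=\sum_j\varrho_j^{-2}=\varrho_p^{-2}\Big(1+\sum_{j<p}\frac{|\Pi_j\mathsf x_p|^2}{|\Pi_j\mathsf x_j|^2}\Big). \tag{6.8}$$

Let $\Pi_j^+$ project on the orthogonal complement of the rows $i\le p-M$, $i\ne j$. It dominates $\Pi_j$, has rank at most $M+1$, and is independent of $x_{m+p}^{(M)}$. Since $|\mathsf x_p-x_{m+p}^{(M)}|\prec\chi$, all numerators in (6.8) are $O_\prec(1)$.

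Put $b=m^{\vartheta/8}$. With probability $1-O(1/b)$, we have $\varrho_p^{-2}\le b^2$ and $\max_j|\Pi_j\mathsf x_j|^{-2}\le pb$. Also $E\min(|\Pi_j\mathsf x_j|^{-2},pb)\le c\log m$. By Markov's inequality, $\sum_j|\Pi_j\mathsf x_j|^{-2}\le pb^2$ with probability $1-O(1/b)$. Inserting these bounds in (6.8) proves the claim. □

**Lemma 6.6.** *Under (a) or (b) of Theorem 3.1, there is $\beta'=\beta'(\vartheta,\gamma)>0$ such that, with probability $1-O(m^{-\beta'})$,*

$$\max_{\ell_0\le\ell\le m^{1-\beta}}\hat{\mathcal V}_\ell/g^2(t_\ell)\le rm^{-\beta'}.$$

*Proof.* On an interval of length $n$, the matrix with rows $u_k'$ has operator norm $O_\prec(\sqrt{n+d})$. Hence the matrices with rows $(\hat x_k-x_k)'$ and $(\eta_k^*-\eta_k)'$ have Hilbert–Schmidt norm $O_\prec(\rho\sqrt n+\chi)$. Together with Lemma 5.2, this has three consequences.

First, $G_\ell\ge I/4$ for $pM^{c_1}\le\ell\le m$, with probability $1-O(m^{-N})$ and an absolute constant $c_1$. Second, the matrix $\mathsf E_\ell$ with rows $\eta^{*\prime}_{m+1},\dots,\eta^{*\prime}_{m+\ell}$ satisfies $\|\mathsf E_\ell\|\prec\sqrt{\ell+q}$. Third, $|\sum\Gamma_k^*|\prec\sqrt{nr}$ for $n\le d$. For $n>d$ this last bound follows from the proof of Lemma 6.3.

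Let $pM^{c_1}\le\ell\le m^{1-\beta}$. By (6.3), $|\hat U_\ell|^2\prec rt_\ell$, so $\hat{\mathcal V}_\ell/g^2(t_\ell)\prec rm^{-\beta(1-2\gamma)}$. This settles case (b).

In case (a), it remains to treat $p\le\ell<pM^{c_1}$. Since $\mathsf X_\ell'\mathsf X_\ell\ge\mathsf X_p'\mathsf X_p$,

$$|\tilde B_\ell-B^*|^2\le\|\mathsf E_\ell\|^2\operatorname{tr}(\mathsf X_\ell'\mathsf X_\ell)^{-1}\le\|\mathsf E_\ell\|^2\,|\mathsf X_p^{-1}|^2.$$

By Lemma 6.5 and condition (a), with probability $1-O(m^{-\vartheta/8})$ and for all these $\ell$,

$$\hat{\mathcal V}_\ell/g^2(t_\ell)\le M^cm(p/m)^{2-2\gamma}(p+q)p\,m^{\vartheta/2}\le M^crm^{-\vartheta/2}.\qquad\square$$

*Proof of Theorem 3.1.* Call a probability *small* if it is $O(m^{-b})$ for some $b=b(\vartheta,\gamma)>0$. Let $\mathcal L$ consist of the integers in $[m^{1-\beta},\min(mT,L)]$, and let $\hat S'$ be the maximum of $\hat{\mathcal V}_\ell/g^2(t_\ell)$ over $\mathcal L$.

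We first compare $S''$ with $S_r$. The supremum of $|W|^2/g^2$ over $t\le m^{-\beta}$ has mean $O(rm^{-\beta(1-2\gamma)})$. By (6.1), it exceeds $S''$ with small probability. Every other $t\le t_*$ is within $1/m$ of some $t_\ell$, $\ell\in\mathcal L$. By Hölder continuity of order $0.49$, the discretization error has mean $O(rm^{\beta-0.49})=O(\sqrt r\,m^{-0.14})$. So $P(S_r-S''>\sqrt r\,m^{-\beta})$ is small.

By Lemma 6.3, $\hat S'-S'\prec\sqrt r\,m^\beta\chi\le\sqrt r\,m^{-2\beta}$. Lemmas 6.4 and 6.1 now give (3.1) for $\hat S'$. In particular, $P(\hat S'\le rm^{-\beta'})$ is small. By Lemma 6.6, the times $\ell<m^{1-\beta}$ thus affect the maximum with small probability.

For $T=\infty$, consider finally $\ell\ge L$. Apply Lemma 5.1(i) to $\lceil\ell^{1/4}\rceil$-dependent approximations. It shows that the empirical covariance of $\ell$ consecutive pairs $(X_k,Y_k)$ has an error of $\nu_{16}$-norm $O(\ell^{-3/8})$. This error exceeds $\ell^{-1/4}$ with probability $O(\ell^{-2})$. By a union bound and (6.3),

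$$\sup_{\ell\ge L}|\tilde B_\ell-B^*|\le cm^{a_0}L^{-1/4}\le cm^{-3}$$

outside an event of small probability. There, the times $\ell>L$ change the maximum by at most $1/m$. One more application of Lemma 6.1 proves (3.1). □

*Proof of Theorem 3.2.* (i) We first show that $p/|\mathsf X_p^{-1}|^2=O_P(M)$. For small $\delta$ we have $p\ge2M$. Let $\mathsf X^\circ$ have rows $(\hat Az_{m+j}^{(M)})'$, $j\le p$. With probability tending to one, $|\mathsf X^\circ-\mathsf X_p|\le m^{-2}$. Then either $|\mathsf X_p^{-1}|\ge m$, which suffices, or $\mathsf X^\circ$ is invertible and $|(\mathsf X^\circ)^{-1}|\le2|\mathsf X_p^{-1}|$.

For $j>M$, the variable $z_{m+j}^{(M)}$ is independent of $\hat A$ and the rows $i$ with $|i-j|\ge M$. If $\mathsf X^\circ$ is invertible, those rows span a space of codimension at most $2M$. The row distances $\varrho_j$ of $\mathsf X^\circ$ therefore satisfy $E[\varrho_j^2;\ \mathsf X^\circ\text{ invertible}]\le4M$. The claim follows from

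$$|(\mathsf X^\circ)^{-1}|^2\ge(p-M)^2\Big/\sum_{j>M}\varrho_j^2.$$

Given the calibration sample and all predictors, $\tilde B_p-\hat B$ is Gaussian. Since $G_y^*\ge I$, its covariance has trace at least $q|\mathsf X_p^{-1}|^2/c_0$. By (6.1), $|\tilde B_p-\hat B|^2\ge r/M^2$ with probability tending to one. By (6.4) and Lemma 6.2, with probability tending to one,

$$\hat{\mathcal V}_p/g^2(t_p)\ge c^{-1}m(p/m)^{2-2\gamma}r/M^2\ge c^{-1}rm^\vartheta/M^2.$$

This exceeds $c_r(\alpha)=O(r)$.

(ii) Here $\Sigma=I$, $d=O(p\log p)$, and $\delta$ may be taken arbitrarily small. Put $\sigma=\sqrt{d/m}$. Since $a>1/3$, we have $M^cr\sigma+\sqrt r=o(r^2/m)$. Let $\hat G_y=m^{-1}\sum_{k\le m}\hat y_k\hat y_k'$ and $\mathcal GH=\hat G_yH\hat G$, and put

$$\mathcal W=m\langle\hat B\hat G,\hat\Sigma^{-1}[\hat B\hat G]\rangle,\qquad \mathcal T=\operatorname{tr}(\hat\Sigma^{-1}\mathcal G).$$

We claim that, with probability tending to one,

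$$\mathcal W,\ \mathcal T\in[\,r+r^2/(5m),\ 2r\,]. \tag{6.9}$$

Both statistics depend only on the column spaces of the two calibration score matrices. Mixing $X_1,\dots,X_m$ by an orthogonal $m\times m$ matrix preserves their law and $\hat C$, and likewise for the responses. So the two column spaces are independent and uniformly distributed.

To prove (6.9), we may therefore take the scores to be independent standard normal vectors, with no principal components step. Lemmas 5.2 and 6.2 then apply with $\hat A=A$ and $\hat A_1=A_1$. By (5.1), $\|\hat B\|\prec\sigma$, and so $\|\hat{\mathcal A}-\mathcal A\|\prec\sigma$. Also $\hat\Omega=\Omega-\bar\Upsilon\otimes\bar\Upsilon\le\Omega$. Hence $\hat\Sigma\le\bar\Sigma+O_\prec(\sigma)I$. Both matrices are within $o_P(1)$ of $I$ in operator norm, so

$$\operatorname{tr}\hat\Sigma^{-1}\ge r-\operatorname{tr}(\bar\Sigma-I)+\tfrac12|\bar\Sigma-I|^2-O_\prec(r\sigma).$$

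With $H_k=\Gamma_k\otimes\Gamma_k-I$, we have $\operatorname{tr}(\bar\Sigma-I)=O_P(r/\sqrt m)$ and

$$E|H_1|^2\ge r^2-r,\qquad E|H_1|^4\le cr^4,\qquad E\langle H_1,H_2\rangle^2\le cr^2.$$

Apply Chebyshev's inequality to the diagonal and off-diagonal parts of $m^{-2}\sum\langle H_k,H_l\rangle$. It gives $|\bar\Sigma-I|^2\ge r^2/(2m)$ with probability tending to one.

Given the design and the residuals, $\sqrt m\hat B\hat G$ is centered Gaussian with covariance $H\mapsto H\hat G$. Thus $\mathcal W$ and $\mathcal T$ both equal $\operatorname{tr}\hat\Sigma^{-1}+O_\prec(r\sigma)+O_P(\sqrt r)$, and (6.9) follows.

Return to the Brownian model. Take $\ell=\lfloor mT\rfloor$, or $\ell=m^2$ if $T=\infty$, so that $t_\ell/g^2(t_\ell)=g_*+O(1/m)$. Given the calibration sample and all predictors, $\hat U_\ell$ is Gaussian with mean $-t_\ell\sqrt m\hat B\hat G$. Its covariance is $t_\ell(1-t_\ell)$ times the map $H\mapsto G_y^*H\hat GG_\ell^{-1}\hat G$, which is within $O_\prec(\sigma)$ of $\mathcal G$ in operator norm. Therefore

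$$\hat{\mathcal V}_\ell=t_\ell^2\mathcal W+t_\ell(1-t_\ell)\mathcal T+O_\prec(r\sigma)+O_P(\sqrt r).$$

By (6.9) and (6.2), $\hat{\mathcal V}_\ell/g^2(t_\ell)>c_r(\alpha)$ with probability tending to one. □

*Proof of Theorem 3.3.* Write $Z\lesssim b$ if $Z/b=O_P((K\log m)^c)$, with the supremum over $\ell$ taken inside. We choose $\delta$ small first, and then $\delta'$ small relative to $\delta$.

Lemma 5.2 of AHHH states that, under Assumption 2.1, the empirical covariance of the first $n$ observations has Hilbert–Schmidt error $O_P(n^{-1/2}\log^2(2n))$, uniformly in $n$. Applied to the pairs $(X_k,Y_k)$, it gives

$$\Big|\sum_{k=j+1}^{j+n}(u_ku_k'-E[u_0u_0'])\Big|\lesssim\sqrt n\log^2(2n),\qquad j\in\{0,m\}, \tag{6.10}$$

uniformly in $n$. The deterministic part of the proof of Lemma 5.3, together with (6.3), shows that $\hat A-A$, $F^*-F$, and $\hat F-F$ are $\lesssim m^{-1/2}$.

Replacing the $\Upsilon_k$ by their $M^2$-dependent versions changes $\Omega$ and $E\Omega$ by $\lesssim M^{1-2\kappa}$. Afterwards, $m(\Omega-E\Omega)$ splits into $O(M^3)$ sums of independent centered terms with moments of order $s=\min(2,\mu/2)>1$. The von Bahr–Esseen inequality in Hilbert space bounds each sum by $\lesssim m^{1/s}$. The lag $h$ covariance of $\Upsilon_k$ is $\lesssim h^{-\kappa}$, so $E\Omega\lesssim1$, $\hat\Omega-\Omega\lesssim M/m$, and $E\bar\Sigma-\Sigma\lesssim M^{1-\kappa}+1/m$. For small $\delta$ we obtain $\hat\Sigma-\Sigma\lesssim1/M$.

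For $\ell\ge M$, (6.3) and (6.10) give $|U_\ell|\lesssim\sqrt{t_\ell}$ and $|\hat U_\ell-U_\ell|\lesssim\sqrt{t_\ell/M}$. Hence

$$\big|\hat{\mathcal V}_\ell-\langle U_\ell,\Sigma^{-1}U_\ell\rangle\big|/g^2(t_\ell)\lesssim M^{-1/2}.$$

The times $M\le\ell\le m/M$ contribute $\lesssim M^{2\gamma-1}$ to the supremum. For $\ell\ge mM$, we have $|U_\ell-U_{mM}|\lesssim M^{-1/2}$.

If $\ell_0=p$, the bound $P(\varrho_j\le t)\le c_0t$ from the proof of Lemma 6.5 gives $|\mathsf X_p^{-1}|\lesssim1$. The times $p\le\ell<M$ then contribute $\lesssim mM(M/m)^{2-2\gamma}\le1/M$.

For the remaining times we use Theorem 3.1 of Mies and Steland (2023). It concerns a centered stationary Bernoulli shift in $\mathbb R^r$, $r\le n$, whose $\nu_\mu$-norm is at most $b$ and whose physical dependence coefficients in that norm are at most $b\max(j,1)^{-\kappa}$, with $\mu,\kappa>2$. The first $n$ partial sums can be coupled with those of iid Gaussian vectors having the long-run covariance. The maximal error has $\nu_2$-norm at most $cb\sqrt{n\log n}\,(r/n)^\xi$, where $\xi=\xi(\mu,\kappa)>0$.

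Apply this to $\Sigma^{-1/2}\Gamma_k$, with $b\le cK^c$ and $n=m(M+1)$. By (6.5),

$$\max_{\ell\le mM}|\Sigma^{-1/2}U_\ell-W(t_\ell)|\lesssim\sqrt M\,m^{-\xi},$$

while $g^{-2}(t_\ell)\le cM$ for $\ell\ge m/M$. By Brownian scaling and Hölder continuity, restricting $S_r$ to these $t_\ell$ changes it by $\lesssim M^{-\min(1/2,\,1-2\gamma)}$.

Thus $\hat S_m$ and $S_r$ can be coupled with a difference of this last order, which is $o_P(1)$ for small $\delta'$. Lemma 6.1 completes the proof. □

*Proof of Theorem 3.4.* (i) There are $O(\log^2m)$ pairs, and their levels sum to at most $\alpha$. The statement on false alarms follows from (3.1).

For the power, use the given pair, and take $\ell$ as in the proof of Theorem 3.2(ii). Let $\hat U_\ell$ and $\hat{\mathcal V}_\ell$ refer to the data without the change. By Lemmas 6.3 and 6.4 with $\mathcal L=\{\ell\}$, we have $\hat{\mathcal V}_\ell=t_\ell r+O_P(\sqrt r)$.

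For $k\ge m+k^*$, the change adds to $u_k$ a linear function $u_k^\Delta$ of $X_k$. It satisfies $\nu_s(u_k^\Delta)=O(|\Theta|)$, $|E[u_k^\Delta z_k']|=O(|\Theta|)$, and $A_1E[u_k^\Delta z_k']A'=\Theta$. Hence the change adds to $\hat U_\ell$ the term

$$\hat\Theta_\ell=\sqrt m\,t_\ell\,\hat A_1\Big(\frac1\ell\sum_{k=m+k^*}^{m+\ell}u_k^\Delta z_k'\Big)\hat A'G_\ell^{-1}\hat G.$$

Put $\Theta_\ell=\sqrt m\,t_\ell\{(\ell-k^*+1)/\ell\}\Theta$, whose norm is of exact order $\sqrt m|\Theta|$. Lemmas 5.1(i) and 5.3 and (6.4) give $|\hat\Theta_\ell-\Theta_\ell|\prec\rho|\Theta_\ell|$. By Lemmas 6.2 and 6.3,

$$\langle\hat U_\ell,\hat\Sigma^{-1}\hat\Theta_\ell\rangle=\langle U_\ell,\Sigma^{-1}\Theta_\ell\rangle+O_\prec\big((\chi+\sqrt r\rho)|\Theta_\ell|\big).$$

The first term is $O_P(|\Theta_\ell|)$, and $\sqrt r\rho\le r^{1/4}\chi$. Since $|\Theta_\ell|/r^{1/4}\to\infty$, the whole expression is $o_P(|\Theta_\ell|^2)$.

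With probability tending to one, the statistic under $H_A$ is therefore at least $g_*r+m|\Theta|^2/c$. This exceeds $c_r(\alpha_{ij})$ by (6.2), because $\log(e/\alpha_{ij})=O(\log\log(r+2))$.

(ii) We use Ingster's mixture argument (see Ingster and Suslina (2003)). Give $\Theta$ independent, equally likely entries $\pm\sigma_m/\sqrt r$. Then $|\Delta|^2\le cp^3\sigma_m^2/r=O(1)$.

Let $n=\lfloor mT\rfloor$. For two draws $\Theta_1,\Theta_2$, the null expectation of the product of the likelihood ratios is $(E\exp\{x'\Theta_1'\Theta_2x\})^n$, with $x$ standard normal. Once $\sigma_m^2\le1/4$, this is at most $\exp\{n\langle\Theta_1,\Theta_2\rangle+2n\sigma_m^4\}$. Averaging over the signs bounds the second moment of the mixture likelihood ratio by

$$\exp\{n^2\sigma_m^4/(2r)+2n\sigma_m^4\}\to1.$$

So the total variation distance between the mixture and the null law tends to zero, which proves the claim. □
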